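\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hR}{\hat R}

\title{Bootstrapping Generalization Error Bounds\\ for Arbitrary Time Series Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study upper confidence bounds for the risk of a forecasting model fitted to one realization of a stationary process. The block bootstrap gives such bounds for smooth estimators of fixed memory. Learning theory gives them for general models, but conservatively, and usually in terms of unknown mixing coefficients. We show that a two-stage block resampling scheme gives bounds which are both general and calibrated. For any bounded loss, parameter space and prior, it yields a PAC-Bayesian inequality which holds for all fitted models at once, at an asymptotically sharp confidence level. The $\beta$-mixing coefficients need only be summable, the memory may grow almost linearly with the sample size $n$, and our bound on the coverage error does not depend on the model. For penalized empirical risk minimization the bound is computed from training errors, with a correction which, under geometric mixing, is negligible until the entropy of the model is nearly $\sqrt n$. After selection among finitely many regular models, coverage is asymptotically exact even when their risks are tied, a case in which the ordinary block bootstrap can have coverage arbitrarily close to zero. The main tool is a dimension-free Gaussian comparison for mixing sequences.
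\end{abstract}

\section{Introduction}

A forecaster who has fitted a model to observations $Y_1,\dots,Y_t$ of a stationary process would like to know how badly it may predict the rest of the series. Let the forecasts use the previous $d-1$ observations, and form the chunks $Z_i=(Y_i,\dots,Y_{i+d-1})$ for $i\le n=t-d+1$. If $L(Z_i,\theta)\in[0,1]$ is the loss of the forecasting rule $\theta\in\Theta$, its risk and training error are
\[
R(\theta)=\E L(Z_1,\theta),\qquad \hR(\theta)=\frac1n\sum_{i=1}^n L(Z_i,\theta).
\]
For a sufficiently mixing source, $R$ evaluated at a fitted rule $\hat\theta$ is the long-run average expected loss on the continuation of the same series \cite{SK,LS}. The quantity to be bounded is the generalization error $R(\hat\theta)-\hR(\hat\theta)$.

Lunde and Shalizi \cite{LS}, developing a proposal of McDonald \cite{McD}, sought bounds which adapt to the source and can be calculated from the data. They proved consistency of a block bootstrap for estimators which are Hadamard-differentiable functions of a marginal distribution of fixed dimension. They left open wider classes of models, growing memory, and selection among models of equal risk. Their smoothness assumption cannot simply be dropped: in Section \ref{sec:fail} their bound has limiting coverage as close to zero as one likes for a finite $\Theta$.

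In this paper we give a resampling bound which needs no smoothness, convexity, stability or identifiability. Its simplest form is as follows. Cut the series into blocks, and keep a random half of them. From that half, draw $19$ random halves. Refit the model on each, and record only the training error. Then, up to small corrections,
\begin{equation}\label{eq:head}
R(\hat\theta)\ \le\ 2\,\hR(\hat\theta)-\{\text{smallest of the 19 training errors}\}
\end{equation}
is a $95\%$ bound for the risk of the empirical risk minimizer fitted to \emph{all} the data.

Our main result (Theorem \ref{thm:main}) is a version of \eqref{eq:head} which makes no assumption on the size of the model. Minimum training errors are replaced by free energies with respect to an arbitrary prior. The resulting inequality holds simultaneously for all posterior distributions, and so after any method of fitting or selection. Its level is sharp: reversing the signs of two vanishing slack terms brings the simultaneous coverage down to at most the nominal level. The source needs only summable $\beta$-mixing coefficients, and the memory can be any $d=o(n)$.

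We deduce \eqref{eq:head} in Section \ref{sec:erm}. Section \ref{sec:ar} shows that its coverage is asymptotically exact for autoregressions chosen from a finite list, whether or not they are well specified or tied. Appendix \ref{sec:size} bounds the margin, for every model, by the rescaled generalization error of the same learner on a fixed fraction of the data.

\subsection{Related work}

Learning-theoretic bounds for time series \cite{Yu,Meir,MSS}, and PAC-Bayesian bounds \cite{McA,Cat} extended to time series \cite{AW}, cover very general models but involve dependence constants of the source. Empirical versions have recently been obtained for finite Markov chains \cite{KA} and regenerative processes \cite{BA}. For independent data, localization \cite{Kol,Cat} adapts such bounds to the distribution, up to constants. All of these rest on tail inequalities, and are not calibrated to attain their nominal level.

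Calibrated statements have needed more structure. The bootstrap of the generalization error \cite{Efr,LS} is justified by differentiability, and central limit theorems for cross-validation \cite{AZ,BBJM} by stability of the learner. Sample splitting is valid for dependent data \cite{Lun}, but it assesses a model fitted to only part of the series. Inference on a selected winner assumes Gaussian errors with estimable covariance \cite{AKM}, or a known tail bound for the errors \cite{ZF}. Wild refitting \cite{Wai} gives high-probability bounds for non-expansive least squares fits with independent noise. We know of no earlier generalization bound with an asymptotically sharp confidence level uniformly over all models and priors, even for independent data.

Several of our ingredients are borrowed. Bounding the risk through a shifted empirical process is standard in the theory of localization \cite{Cat,Kol}. A rescaled difference of optimal values is the statistic of subsampling \cite{PR} and of the numerical delta method \cite{HL}, although we keep the sampling fraction fixed. Producing exchangeable copies through a shared intermediate draw is the idea of Besag and Clifford \cite{BC}. Our interpolation is of Slepian--Stein type \cite{Rol,CCK}. It uses the sign of the Hessian of the soft maximum, as in \cite{Cha}, and the stability of its derivatives, as in \cite{CCK}. The errors in high-dimensional central limit theorems \cite{CCK,CCKK} grow with the dimension. Deng \cite{Deng} showed that a slight inflation of the bootstrap quantile reduces this growth for centered maxima of independent sums. We use a slight inflation to remove the dimension altogether, for soft maxima with arbitrary drift and dependent summands.

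\section{Proposed Estimator}

We first describe the resampling scheme, then the bound, and then its tuning.

\subsection{Nested Block Resampling}

Cut $Z_1,\dots,Z_n$ into $k=n/\ell$ consecutive blocks of length $\ell$.\footnote{If $\ell$ does not divide $n$, omit fewer than $\ell$ chunks when computing the bound. Since the bound is simultaneous over fitted models, these chunks may still be used for fitting.} Fix a real number $r>1$. In the first stage, which is carried out \emph{once}, each block enters a pool independently with probability $1/r$. In the second stage, independently for $b=1,\dots,B$, each block of the pool enters the subsample $S_b$ independently with probability $1/r$. Let $\hR_b(\theta)$ be the average loss over the chunks in $S_b$, or $0$ if $S_b$ is empty. Put
\[
W=R-\hR,\qquad W_b=R-\hR_b .
\]

To see the purpose of the pool, treat the blocks as uncorrelated and take the covariance of $W$ as the unit. To first order, each of
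\[
rW,\ W_1,\ \dots,\ W_B
\]
has variance $r^2$, and each pair has covariance $r$. If these processes were Gaussian, they would be exchangeable. The unobservable function $R-rW$, which exaggerates the error in our training set, would then be exchangeable with the observable functions $\hR_1,\dots,\hR_B$.

\subsection{Computing the Generalization Error Bound}

Fix a prior $\pi$ on $\Theta$ and an inverse temperature $\gamma>0$, neither depending on the data. For a bounded function $Q$ and a distribution $\rho$ on $\Theta$, write $Q(\rho)=\int Q\,d\rho$. The free energy of $Q$ is
\begin{equation}\label{eq:F}
F(Q)=-\frac1\gamma\log\int e^{-\gamma Q}\,d\pi=\min_\rho\Big\{Q(\rho)+\frac{\KL(\rho\|\pi)}{\gamma}\Big\}.
\end{equation}
The second equality is the Gibbs variational principle. The minimum is attained by the Gibbs posterior, whose density with respect to $\pi$ is proportional to $e^{-\gamma Q}$.

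Let $\nu=\sqrt{d/n}$, which is the worst-case order of the standard error of a single training error. Choose a slack $0<\eps<\min(1,r-1)$, and put $\delta=\eps^{1/4}\nu$.

\begin{algorithm}[Nested bootstrap bound at level $\alpha=q/(B+1)$, where $q\in\{1,\dots,B\}$]\label{alg}\leavevmode
\begin{enumerate}
\item Draw the pool of blocks.
\item For $b=1,\dots,B$, draw $S_b$ from the pool and compute $F(\hR_b)$.
\item Let $F_{(q)}$ be the $q$th smallest of these $B$ numbers.
\item For any distribution $\rho$, however it was fitted, report
\begin{equation}\label{eq:U}
U(\rho)=\hR(\rho)+\frac{\hR(\rho)+\KL(\rho\|\pi)/\gamma-F_{(q)}+\delta}{r-1-\eps}.
\end{equation}
\end{enumerate}
\end{algorithm}

For the Gibbs posterior of $\hR$, the numerator is $F(\hR)-F_{(q)}+\delta$. If the loss is convex in the forecast, a bound on $R(\rho)$ also bounds the risk of the $\rho$-averaged forecast.

\subsection{Choosing the Block Length}\label{sec:tune}

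The source enters the procedure only through the choice of $\ell$ and $\eps$, which must satisfy condition C2 below. Take $\eps=1/\log n$, and suppose $d\le n^{1-c}$ for some $c>0$. Up to rounding, C2 holds for large $n$ in each of the following cases.
\begin{itemize}
\item $\beta(h)=O(h^{-a})$ for some unknown $a>1$, and $\ell=\sqrt{nd}/(2\log^2n)$.
\item $\sum_h h^2\beta(h)<\infty$ and $d$ is fixed, as in \cite{LS}, and $\ell=n^{1/6}\log^2n$.
\item $\beta(h)$ decays geometrically, and $\ell=(d+\log^2n)\log^2n$.
\end{itemize}
Shorter blocks permit larger $\gamma$. In the last case, with $d$ fixed, $\gamma$ may be of order $n/\log^6n$. If we know only that $\sum_h\beta(h)<\infty$ and $d=o(n)$, then C2 holds with $\ell=\lfloor\eps^2\sqrt{nd}\rfloor$ whenever $\eps\to0$ slowly enough.

\section{Main Results}

\subsection{Preliminaries}

\begin{definition}[$\beta$-mixing coefficient]
For a strictly stationary process $Y$, $\beta(h)$ is the total variation distance (the supremum over events) between the joint law of $(Y_i)_{i\le0}$ and $(Y_i)_{i\ge h}$ and the product of their laws.
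\end{definition}

For two rules $\theta,\theta'$, let
\[
v_m(\theta,\theta')=\frac1m\Var\sum_{i=1}^m\{L(Z_i,\theta)-L(Z_i,\theta')\},
\]
and let $v_\infty(\theta,\theta')$ be its limit as $m\to\infty$. Probabilities below are over both the data and the resampling.

\begin{theorem}\label{thm:main}
Let $Y$ be strictly stationary with values in a Polish space. Let $\Theta$ be any measurable space, $\pi$ any prior on it, and $L$ any jointly measurable loss with values in $[0,1]$. Assume:
\begin{enumerate}
\item[\rm C1] $\sum_{h\ge1}\beta(h)<\infty$;
\item[\rm C2] $d\le\eps^2\ell$, \quad $\ell\le\eps^2n\nu$, \quad and \quad $\sum_{h\ge\eps^2\ell}\beta(h)\le\eps\ell\nu$;
\item[\rm C3] $\gamma\le\eps^2n/\ell$.
\end{enumerate}
Then there is a constant $C$, depending only on $r$, $B$ and $\sum_h\beta(h)$, such that
\begin{equation}\label{eq:valid}
P\big(R(\rho)\le U(\rho)\text{ for all }\rho\big)\ \ge\ 1-\alpha-C\eps^{1/4}.
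\end{equation}
Suppose in addition that
\begin{enumerate}
\item[\rm C4] $v_\ell(\theta,\theta')\le(1+\eps^2)\,v_\infty(\theta,\theta')+\eps\ell\nu$ for all $\theta,\theta'$.
\end{enumerate}
Let $U^-$ be given by \eqref{eq:U} with $(\eps,\delta)$ replaced by $(-\eps,-\delta)$. Then
\begin{equation}\label{eq:sharp}
P\big(R(\rho)\le U^-(\rho)\text{ for all }\rho\big)\ \le\ 1-\alpha+C\eps^{1/4}.
\end{equation}
\end{theorem}

\begin{remark}
The theorem is non-asymptotic, so the model, the prior and the memory may all change with $n$. In particular, the model may have more parameters than there are observations.
\end{remark}

\begin{remark}
Validity does not use C4. That condition holds for every model if the chunks are independent. It also holds for every model if $\sum_hh\beta(h)<\infty$ and $\eps\ell^2\nu/d^2$ is large enough, because then $|v_\ell-v_\infty|=O(d^2/\ell)$. The first block length in Section \ref{sec:tune} is long enough for this.
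\end{remark}

\subsection{Proof of Main Theorem}

We will rewrite coverage as a statement about the rank of $F(R-(r-\eps)W)$ among the $F(\hR_b)$. For large models we cannot approximate these variables by their Gaussian counterparts to within $\delta$. We show instead that the unbounded part of the approximation error has a favorable sign, because of the slack $\eps$.

Throughout, $C$ and the constants in $O(\cdot)$ depend only on $r$, $B$ and $\sum_h\beta(h)$. We may assume that $\eps$ is below any threshold depending on these quantities, since otherwise the theorem is vacuous. Put
\[
T=\eps\ell\nu,\qquad \kappa=\eps^{3/8}\nu,\qquad \tau=\lceil2\eps^2\ell\rceil\le3\eps^2\ell .
\]
Since $d=n\nu^2$, condition C2 gives
\begin{equation}\label{eq:scales}
1/k\le\eps^2\nu,\qquad \nu\le\eps^4,\qquad T\le\eps^3d .
\end{equation}
The mixing coefficients of the chunks satisfy $\beta_Z(h)\le\beta(h-d+1)$ for $h\ge d$, and are non-increasing. Hence
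\begin{equation}\label{eq:beta}
\sum_{h\ge0}\beta_Z(h)\le Cd,\qquad \sum_{h\ge\tau}\beta_Z(h)\le T,\qquad \beta_Z(\ell)\le\frac{T}{\ell-\tau}\le2\eps\nu .
\end{equation}

We use two direct consequences of the definition of $\beta_Z$. First, $|\Cov(f(Z_0),g(Z_h))|\le2\beta_Z(|h|)$ when $|f|,|g|\le1$. Second, we have the following \emph{decoupling property}. Take a run of consecutive blocks, and all the blocks which are neither in it nor adjacent to it. The joint law of these two collections is within $3\beta_Z(\ell)$ of the product of their laws. Indeed, the former is within $2\beta_Z(\ell)$, and the latter within $\beta_Z(\ell)$, of the law under which the earlier blocks, the run and the later blocks are independent.

Let $\xi_j(\theta)$ be $R(\theta)$ minus the average loss on block $j$, so that $\E\xi_j=0$ and $|\xi_j|\le1$. With $c_h(\theta,\theta')=\Cov(L(Z_0,\theta),L(Z_h,\theta'))$, define
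\begin{align*}
\Sigma_\ell(\theta,\theta')&=\ell\,\Cov(\xi_1(\theta),\xi_1(\theta'))=\sum_h(1-|h|/\ell)_+\,c_h(\theta,\theta'),\\
\Lambda(\theta,\theta')&=\ell\,\Cov(\xi_1(\theta),\xi_2(\theta'))=\sum_h(1-|h-\ell|/\ell)_+\,c_h(\theta,\theta'),\\
\lambda(\theta,\theta')&=\ell\,\Cov\big(\xi_1(\theta)-\xi_1(\theta'),\ \xi_2(\theta)-\xi_2(\theta')\big),
\end{align*}
and $\Sigma_\infty=\sum_hc_h$. Part (c) of the next lemma is a relative bound, which remains useful when $v_\ell$ is very small.

\begin{lemma}\label{lem:cov}
At every pair $(\theta,\theta')$:
\begin{enumerate}
\item[\rm(a)] $|\Sigma_\ell|\le Cd$ and $|\Sigma_\ell-\Sigma_\infty|+|\Lambda|\le C\eps^2d$;
\item[\rm(b)] $|v_\ell+2\lambda-v_\infty|\le4T$;
\item[\rm(c)] $v_\infty\le(1+3\eps^2)v_\ell+16T$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first bound in (a) follows from \eqref{eq:beta}. In $\Sigma_\infty-\Sigma_\ell$ and in $\Lambda$, the coefficient of $c_h$ lies between $0$ and $\min(|h|/\ell,1)$. Splitting the sums at $|h|=\tau$ bounds each by $Cd\tau/\ell+4T\le C\eps^2d$.

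Let $X_i=L(Z_i,\theta)-L(Z_i,\theta')$ have autocovariance $c(h)$, so that $\sum_{|h|\ge\tau}|c(h)|\le4T$. In $v_\ell+2\lambda$, written symmetrically in $h$, the coefficient of $c(h)$ equals $1$ for $|h|\le\ell$ and lies in $[0,1]$ otherwise. This gives (b).

For (c), put $p=\ell+\tau\le2\ell$. Let $e_i=1$ if $i$ is congruent modulo $p$ to one of $1,\dots,\ell$, and $e_i=0$ otherwise. Then
\[
\ell\sum_{i=1}^mX_i=\sum_{u=1}^p\sum_{i=1}^me_{i+u}X_i .
\]
Each inner sum consists of runs of length $\ell$ at distances greater than $\tau$ from each other. As $m\to\infty$, its variance is therefore at most $m(\ell v_\ell/p+4T)+o(m)$. Minkowski's inequality gives $\ell^2v_\infty\le p^2(\ell v_\ell/p+4T)$, which implies (c).
\end{proof}

Let $a_b$ be the number of $j$ such that both $j$ and $j+1$ belong to $S_b$. Call the subsamples \emph{balanced} if, for all $b\ne c$, the numbers
\[
|S_b|/k,\qquad |S_b\cap S_c|/k,\qquad a_b/k
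\]
are within $\eps^2$ of $r^{-2}$, $r^{-3}$ and $r^{-4}$ respectively. Each count is a sum of $1$-dependent indicators and has variance at most $3k$. By \eqref{eq:scales}, $k\ge\eps^{-6}$. Chebyshev's inequality thus shows that the subsamples are balanced with probability at least $1-C\eps^2$. They are independent of the data, and we now condition on a balanced choice.

\begin{definition}[Admissible test function]
Let $s\in\{1,-1\}$. A smooth function $\psi(m_0,\dots,m_B)$ is admissible with sign $s$ if
\begin{enumerate}
\item[(i)] its partial derivatives of order $i=1,2,3$ are bounded by $C\kappa^{-i}$;
\item[(ii)] $s\,\partial_0\psi\ge0$, and $s\,\partial_b\psi\le0$ for $b\ge1$;
\item[(iii)] $|\partial_b\psi(m+m')|\le e^{C\|m'\|_\infty/\kappa}\,|\partial_b\psi(m)|$ for all $b$, $m$ and $m'$.
\end{enumerate}
\end{definition}

\begin{proposition}[Dimension-free comparison]\label{prop:comp}
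Assume C1--C3, and also C4 if $s=-1$. Let $\mu$ be any nonzero finite measure on $\Theta$, and put
\[
\Phi(x)=\frac1\gamma\log\int e^{\gamma x}\,d\mu,\qquad W_0=(r-s\eps)W .
\]
If $\psi$ is admissible with sign $s$, then
\[
\E\psi\big(\Phi(W_0),\dots,\Phi(W_B)\big)\le\sup_M\E\psi(M)+C\eps^{1/4},
\]
where $M=(M_0,\dots,M_B)$ ranges over exchangeable random vectors with $\Var(M_0)\le C\nu^2$.
\end{proposition}

\begin{proof}
\emph{Step 1: reduction to finite $\Theta$.} Draw $\theta_1,\theta_2,\dots$ from $\mu/\mu(\Theta)$, independently of each other and of the data, and replace $\mu$ by $\mu(\Theta)N^{-1}\sum_{i\le N}\delta_{\theta_i}$. By the strong law and Fubini's theorem, the resulting values of $\Phi(W_b)$ converge almost surely to the original ones as $N\to\infty$. They are bounded uniformly in $N$. Since $C$ will not depend on $\Theta$ or $\mu$, it suffices to treat finite $\Theta$.

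\emph{Step 2: the Gaussian process.} Define
\[
\Sigma=(1-r^{-2})\Sigma_\ell+r^{-2}\Sigma_\infty,\qquad v=(1-r^{-2})v_\ell+r^{-2}v_\infty .
\]
Then $\Sigma$ is a covariance kernel whose increments have variance $v$, and $v_\ell+v_\infty\le Cv$. Let $A$ be the $(B+1)\times(B+1)$ matrix with diagonal entries $(r-s\eps/2)^2$ and all other entries $r$. It is positive definite for small $\eps$. Let $G=(G_0,\dots,G_B)$ be centered Gaussian, independent of the data, with
\[
\E\, G_b(\theta)G_c(\theta')=A_{bc}\,\Sigma(\theta,\theta')/n .
\]
The vector $(\Phi(G_b))_{b=0}^B$ is exchangeable. The gradient of $\Phi$ is a probability vector, so the Gaussian Poincar\'e inequality gives $\Var\,\Phi(G_0)\le\max_\theta\Var\, G_0(\theta)\le C\nu^2$. Writing $\Psi(x)=\psi(\Phi(x_0),\dots,\Phi(x_B))$ and $\mathbf W=(W_0,\dots,W_B)$, it remains to show that
\begin{equation}\label{eq:goal}
\E\Psi(\mathbf W)\le\E\Psi(G)+C\eps^{1/4}.
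\end{equation}

\emph{Step 3: the Hessian.} Let $\rho_b=\nabla\Phi(x_b)$, the probability vector proportional to $\mu(\theta)e^{\gamma x_b(\theta)}$. The Hessian of $\Phi$ at $x_b$ is $\gamma$ times the covariance under $\rho_b$. Hence
\[
D^2\Psi(x)[y,y']=\sum_\iota g_\iota(x)J_\iota(y,y'),
\]
with terms of two types. To each term we attach an envelope $\bar g_\iota$ and a scale $\sigma_\iota$. For the \emph{first type}, $\iota=(b,\theta,\theta')$ and
\begin{gather*}
J_\iota(y,y')=\{y_b(\theta)-y_b(\theta')\}\{y'_b(\theta)-y'_b(\theta')\},\\
g_\iota=\tfrac{\gamma}{2}\,\partial_b\psi\;\rho_b(\theta)\rho_b(\theta'),\qquad \bar g_\iota=|g_\iota|,\qquad \sigma_\iota=v(\theta,\theta')/n .
\end{gather*}
For the \emph{second type}, $\iota=(b,c,\theta,\theta')$ and
\begin{gather*}
J_\iota(y,y')=y_b(\theta)\,y'_c(\theta'),\\
g_\iota=\partial_b\partial_c\psi\;\rho_b(\theta)\rho_c(\theta'),\qquad \bar g_\iota=\kappa^{-2}\rho_b(\theta)\rho_c(\theta'),\qquad \sigma_\iota=\nu^2 .
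\end{gather*}
Put $\zeta=(\gamma+1/\kappa)/k$. By C3 and \eqref{eq:scales}, $\zeta\le2\eps^{13/8}$. By (i),
\begin{equation}\label{eq:mass}
|g_\iota|\le C\bar g_\iota,\qquad \sum_\iota\bar g_\iota\le C\Big(\frac\gamma\kappa+\frac1{\kappa^2}\Big)=\frac{Ck\zeta}{\kappa}.
\end{equation}
Adding $y$ to $x$ changes each $\Phi(x_b)$ by at most $\|y\|_\infty$, and each $\log\rho_b(\theta)$ by at most $2\gamma\|y\|_\infty$. Using (iii) for the first type and (i) for the second, we find that whenever $\|y\|_\infty\le C/k$,
\begin{equation}\label{eq:stab}
|g_\iota(x+y)-g_\iota(x)|\le C\zeta\,\bar g_\iota(x),\qquad \bar g_\iota(x+y)\le C\bar g_\iota(x).
\end{equation}

\emph{Step 4: interpolation.} We have $\mathbf W=\sum_{j=1}^k\Xi_j$, where $\Xi_j=(w_{bj}\xi_j)_{b=0}^B$ with
\[
w_{0j}=(r-s\eps)/k,\qquad w_{bj}=1\{j\in S_b\}/|S_b|\quad(b\ge1).
\]
All the weights are at most $C/k$. Let $N_j=\sum_{|i-j|\le1}\Xi_i$. By Cauchy--Schwarz, Lemma \ref{lem:cov}(a) and $v_\ell\le Cv$,
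\begin{equation}\label{eq:J}
|J_\iota(\Xi_j,N_j)|\le C/k^2,\qquad \E|J_\iota(\Xi_j,N_j)|\le C\sigma_\iota/k .
\end{equation}
For $0<u<1$ let $V=\sqrt u\,\mathbf W+\sqrt{1-u}\,G$ and $H(u)=\E\Psi(V)$. Gaussian integration by parts gives
\begin{equation}\label{eq:H}
2H'(u)=\frac1{\sqrt u}\sum_{j=1}^k\E\, D\Psi(V)[\Xi_j]-\sum_\iota\E g_\iota(V)\,\E J_\iota(G,G).
\end{equation}
For each $j$,
\[
D\Psi(V)[\Xi_j]=D\Psi(V-\sqrt uN_j)[\Xi_j]+\sqrt u\int_0^1D^2\Psi(V-z\sqrt uN_j)[\Xi_j,N_j]\,dz .
\]
The first term on the right is bounded by $C/(\kappa k)$. It would have mean zero if $\Xi_j$ were independent of $V-\sqrt uN_j$. By decoupling, its mean is $O(\beta_Z(\ell)/(\kappa k))$.

For the second term, put $V^j=V-\sqrt u\sum_{|i-j|\le2}\Xi_i$. By \eqref{eq:stab}, the integrand is at most
\[
\sum_\iota\Big\{g_\iota(V^j)J_\iota(\Xi_j,N_j)+C\zeta\,\bar g_\iota(V^j)\,|J_\iota(\Xi_j,N_j)|\Big\}.
\]
By \eqref{eq:mass} and \eqref{eq:J}, this whole sum is bounded in absolute value by $C\zeta/(\kappa k)$. Apply decoupling to it, with the run of blocks $j-1,j,j+1$. This lets us treat $V^j$ as independent of $(\Xi_j,N_j)$, at a cost of $C\beta_Z(\ell)\zeta/(\kappa k)$. After factoring the expectations, use \eqref{eq:stab} again to replace $V^j$ by $V$. By \eqref{eq:J}, the mean of the integrand is then at most
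\[
\sum_\iota\Big\{\E g_\iota(V)\,\E J_\iota(\Xi_j,N_j)+\frac{C\zeta\sigma_\iota}{k}\,\E\bar g_\iota(V)\Big\}+\frac{C\beta_Z(\ell)\zeta}{\kappa k}.
\]
Let $\Gamma_\iota=\sum_j\E J_\iota(\Xi_j,N_j)$. Summing over $j$ in \eqref{eq:H} and using \eqref{eq:beta}, we obtain
\begin{equation}\label{eq:H2}
2H'(u)\le\sum_\iota\Big\{\E g_\iota(V)\,\big[\Gamma_\iota-\E J_\iota(G,G)\big]+C\zeta\sigma_\iota\,\E\bar g_\iota(V)\Big\}+\frac{C\eps\nu}{\kappa\sqrt u}.
\end{equation}

\emph{Step 5: terms of the second type.} Balance gives $k\sum_jw_{bj}w_{cj}=A_{bc}+O(\eps)$ for all $0\le b,c\le B$. Pairs of adjacent blocks contribute $O(\sup|\Lambda|/n)$ to $\Gamma_\iota$. By Lemma \ref{lem:cov}(a), therefore,
\[
\Gamma_\iota=A_{bc}\Sigma(\theta,\theta')/n+O(\eps\nu^2)=\E J_\iota(G,G)+O(\eps\nu^2).
\]
The envelopes of these terms sum to $(B+1)^2\kappa^{-2}$. Their total contribution to \eqref{eq:H2} is thus at most $C(\eps+\zeta)\nu^2/\kappa^2\le C\eps^{1/4}$.

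\emph{Step 6: terms of the first type.} Here $n\,\E J_\iota(G,G)=(r-s\eps/2)^2v$. Use balance, Lemma \ref{lem:cov}(b) and $|\lambda|\le v_\ell\le Cv$ to get
\begin{align*}
n\Gamma_\iota&=\frac{k}{|S_b|}\Big(v_\ell+\frac{2a_b}{|S_b|}\lambda\Big)=r^2v+O(\eps^2v+T)&&(b\ge1),\\
n\Gamma_\iota&=(r-s\eps)^2\big(v_\ell+2(1-1/k)\lambda\big)=(r-s\eps)^2v_\infty+O(\eps^2v+T)&&(b=0).
\end{align*}
Moreover,
\[
s(v_\infty-v)=s(1-r^{-2})(v_\infty-v_\ell)\le C(\eps^2v+T),
\]
by Lemma \ref{lem:cov}(c) if $s=1$ and by C4 if $s=-1$. The number $(r-s\eps/2)^2$ lies between $r^2$ and $(r-s\eps)^2$, at distance at least $\eps/2$ from each. By (ii), $g_\iota=s_b\bar g_\iota$, where $s_0=s$ and $s_b=-s$ for $b\ge1$. For small $\eps$, it follows in every case that
\[
s_b\big[\Gamma_\iota-\E J_\iota(G,G)\big]\le-\frac\eps4\sigma_\iota+\frac{CT}{n}.
\]
Since $C\zeta\le\eps/4$ for small $\eps$, the negative term absorbs the error $C\zeta\sigma_\iota$ in \eqref{eq:H2}, separately for each $\iota$. This is why the size of $\Theta$ plays no role. By \eqref{eq:mass}, what is left sums to at most
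\[
C\,\frac Tn\cdot\frac{k\zeta}{\kappa}=\frac{C\eps\nu\zeta}{\kappa}\le C\eps^{1/4}.
\]

Altogether $H'(u)\le C\eps^{1/4}/\sqrt u$. Integrating over $(0,1)$ proves \eqref{eq:goal}.
\end{proof}

\begin{remark}\label{rem:clt}
Let $\Psi$ instead be a function of a fixed finite number of coordinates $x_b(\theta)$, whose derivatives of order $i=1,2,3$ are $O(\kappa^{-i})$. Its Hessian has only terms of the second type, with envelope $\kappa^{-2}$. Steps 4 and 5, applied to $\pm\Psi$ with $s=1$, show that $\E\Psi(\mathbf W)-\E\Psi(G)\to0$ as $\eps\to0$. For a fixed source, model and memory, the finite-dimensional distributions of $\sqrt n\,(rW,W_1,\dots,W_B)$ therefore converge to a Gaussian law. Its covariances are $r^2\Sigma_\infty$ within components and $r\Sigma_\infty$ between them.
\end{remark}

We now construct a test function which detects ranks. Write $m_{[q]}$ for the $q$th largest of $m_1,\dots,m_B$.

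\begin{lemma}\label{lem:rank}
There is a function $\psi$ with values in $[0,1]$, admissible with sign $1$, such that $\E\psi(M)=\alpha$ for every exchangeable $M$. It satisfies $\psi(m)\ge1-C\eps^{1/4}$ if $m_0\ge m_{[q]}+\delta$, and $\psi(m)\le C\eps^{1/4}$ if $m_0\le m_{[q]}-\delta$.
\end{lemma}

\begin{proof}
Let $y_b=m_b+\kappa e_b$, where $e_0,\dots,e_B$ are independent standard logistic variables, and put $\psi(m)=P(y_0>y_{[q]})$. If $m$ is random and exchangeable, then $y$ is exchangeable and has no ties, so $\E\psi=q/(B+1)$.

The function $\psi$ is the convolution of an indicator with a product of logistic densities $f_\kappa$ of scale $\kappa$. This gives (i), and monotonicity of the indicator gives (ii). As a function of $y_b$ alone, the indicator is that of a half-line, with an endpoint $t_b\in[-\infty,\infty]$ depending on the other coordinates. Hence
\[
|\partial_b\psi(m)|=\int f_\kappa(t_b-m_b)\prod_{c\ne b}f_\kappa(y_c-m_c)\,dy_c .
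\]
Since $\log f_\kappa$ is $1/\kappa$-Lipschitz, (iii) follows. The last two claims hold because
\[
P\Big(\max_b\kappa|e_b|\ge\delta/2\Big)\le2(B+1)\exp(-\eps^{-1/8}/2)\le C\eps^{1/4}.\qedhere
\]
\end{proof}

To finish the proof of the theorem, take $d\mu=e^{-\gamma R}d\pi$, so that $\Phi(x)=-F(R-x)$. Let $m_b=\Phi(W_b)$ for $0\le b\le B$. Then $m_{[q]}=-F_{(q)}$.

First let $s=1$. Multiplying out the denominator in \eqref{eq:U}, we see that $R(\rho)\le U(\rho)$ is equivalent to
\[
(R-W_0)(\rho)+\KL(\rho\|\pi)/\gamma\ \ge\ F_{(q)}-\delta .
\]
By \eqref{eq:F}, this holds for all $\rho$ if and only if
\begin{equation}\label{eq:event}
F(R-W_0)\ge F_{(q)}-\delta,
\end{equation}
that is, if and only if $m_0\le m_{[q]}+\delta$. Lemma \ref{lem:rank} and Proposition \ref{prop:comp} give
\[
P(m_0>m_{[q]}+\delta)\le\E\psi(m)+C\eps^{1/4}\le\alpha+C\eps^{1/4}.
\]

Now let $s=-1$. In the same way, $R(\rho)\le U^-(\rho)$ for all $\rho$ if and only if $m_0\le m_{[q]}-\delta$. The function $1-\psi$ is admissible with sign $-1$, so
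\[
P(m_0\le m_{[q]}-\delta)\le\E[1-\psi(m)]+C\eps^{1/4}\le1-\alpha+C\eps^{1/4}.
\]
Adding the probability $C\eps^2$ of unbalanced subsamples proves \eqref{eq:valid} and \eqref{eq:sharp}. \hfill$\blacksquare$

\subsection{Application of main theorem to penalized empirical risk minimization}\label{sec:erm}

Free energies can be replaced by minimum training errors, at the price of one more term. Recall that a bracket $[f,g]$ is the set of functions lying between $f$ and $g$. If the event below is not measurable, its probability is to be read as an inner probability.

\begin{corollary}\label{cor:erm}
Assume C1 and C2. Let $\pen:\Theta\to[0,\infty)$ be any non-random penalty. Suppose that the functions $L(\cdot,\theta)$ are covered by $N$ brackets $[f_a,g_a]$ with $\E(g_a-f_a)(Z_1)\le\eps\nu$. Let $E_{(q)}$ be the $q$th smallest of the numbers $\inf_\theta\{\hR_b(\theta)+\pen(\theta)\}$, and put
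\[
\delta'=\delta+\frac{\ell\log N}{\eps^2n}.
\]
Then, with probability at least $1-\alpha-C\eps^{1/4}$, for all $\theta\in\Theta$,
\begin{equation}\label{eq:erm}
R(\theta)\le\hR(\theta)+\frac{\hR(\theta)+\pen(\theta)-E_{(q)}+2\delta'}{r-1-\eps}.
\end{equation}
\end{corollary}

\begin{proof}
We may take the brackets to have values in $[0,1]$. Partition $\Theta$ into at most $N$ cells, each contained in a bracket. In cell $a$ choose $\theta_a$ whose penalty is within $\eps\nu$ of the infimum over the cell. Apply the theorem with $\gamma=\eps^2k$ and $\pi(\theta_a)\propto e^{-\gamma\,\pen(\theta_a)}$. There is a constant $c_0$ such that, for every $Q$,
\[
\min_a(Q+\pen)(\theta_a)-\frac{\log N}{\gamma}\ \le\ F(Q)-c_0\ \le\ \min_a(Q+\pen)(\theta_a).
\]
On the event \eqref{eq:event} we therefore have $\min_a(R-W_0+\pen)(\theta_a)\ge E_{(q)}-\delta'$. Let $D=\max_an^{-1}\sum_i(g_a-f_a)(Z_i)$. Comparing each $\theta$ with the representative of its cell gives
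\[
\inf_\theta\,(R-W_0+\pen)(\theta)\ge E_{(q)}-\delta'-r(D+\eps\nu).
\]
This implies \eqref{eq:erm} provided that $r(D+\eps\nu)\le\delta'$.

By Berbee's coupling lemma \cite{Ber}, applied successively, the odd-numbered blocks can be replaced by independent blocks with the same marginal laws, each differing from the original with probability at most $\beta_Z(\ell)$. Let $X_{ja}\in[0,1]$ be the average of $g_a-f_a$ on the $j$th of these. Then $\E\exp(\sum_jX_{ja})\le\exp(2k\eps\nu)$, and so $\E\max_a\sum_jX_{ja}\le\log N+2k\eps\nu$. The even-numbered blocks are treated likewise. Hence
\[
\E D\le\frac{2\log N}{k}+4\eps\nu+\beta_Z(\ell)\le C\eps^{3/4}\delta',
\]
and Markov's inequality completes the proof.
\end{proof}

Taking $r=2$, $B=19$, $q=1$ and no penalty gives \eqref{eq:head}. Under geometric mixing with $d$ fixed, $\delta'=o(n^{-1/2})$ as long as $\log N=o(\sqrt n/\log^6n)$. With bounded data, bounded parameters and a Lipschitz loss, $\log N=O(w\log n)$ for subset autoregressions, threshold autoregressions, regression trees and ReLU networks of fixed depth with $w$ parameters.

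\subsection{Application to $AR(p)$ models, with selection and ties}\label{sec:ar}

Now keep the source, the model and $d$ fixed as $n\to\infty$. Call a submodel $\Theta_a$ \emph{regular} if it contains a point $\theta_a$ with $\Sigma_\infty(\theta_a,\theta_a)>0$ such that
\[
\inf_{\Theta_a}Q=Q(\theta_a)+o_P(n^{-1/2})\quad\text{for }Q=\hR,\hR_1,\dots,\hR_B,
\]
and such that the minimizer $\hat\theta_a$ of $\hR$ over $\Theta_a$ has $R(\hat\theta_a)=R(\theta_a)+o_P(n^{-1/2})$.

Consider an autoregression on any fixed set of lags, with $Y$ bounded and the squared loss rescaled to $[0,1]$. Suppose that the lags have a nonsingular second-moment matrix, and that the population least squares solution $\theta_a$ is interior to the compact set $\Theta_a$. By C1, the second moments computed from the sample, or from a balanced subsample, have errors $O_P(n^{-1/2})$. The objective is quadratic, so both remainders above are $O_P(1/n)$. Such a model is thus regular whenever its loss at $\theta_a$ has positive long-run variance, however mis-specified it is.

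\begin{corollary}\label{cor:ar}
Let $\Theta$ be a finite union of regular submodels, whose risks may be tied, and let $\hat\theta$ be the $\hat\theta_a$ with the least training error. Assume C1 and C2 with $\eps\to0$. In \eqref{eq:erm}, take $\pen=0$ and any $\delta'=o(n^{-1/2})$. Then the probability that \eqref{eq:erm} holds at $\theta=\hat\theta$ converges to $1-\alpha$.
\end{corollary}

\begin{proof}
Let $\mathcal A$ be the set of $a$ which attain $R_*=\min_aR(\theta_a)$. Put
\[
X_0=r\sqrt n\max_{a\in\mathcal A}W(\theta_a),\qquad X_b=\sqrt n\max_{a\in\mathcal A}W_b(\theta_a).
\]
With probability tending to one, no submodel outside $\mathcal A$ is selected on the sample or on any subsample. By regularity, up to terms $o_P(1)$,
\[
\sqrt n\,\big(R(\hat\theta)-R_*\big)=0,\qquad \sqrt n\,\big(R_*-\hR(\hat\theta)\big)=X_0/r,\qquad \sqrt n\,\big(R_*-\inf\hR_b\big)=X_b .
\]
Up to such terms, \eqref{eq:erm} says that $X_0/r\le(X_{[q]}-X_0/r)/(r-1)$, or equivalently $X_0\le X_{[q]}$. By Remark \ref{rem:clt}, $(X_0,\dots,X_B)$ converges to an exchangeable vector of Gaussian maxima. Coordinates belonging to different components have positive variances and correlation at most $1/r$, so the limit has no ties. The probability thus tends to $1-q/(B+1)$.
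\end{proof}

\begin{remark}
Suppose that the optimum is unique, and that its loss has long-run variance $\sigma^2$. The proof shows that $\sqrt n$ times the margin added to the training error converges in law to
\[
\sigma\Big(\frac{N_0}{\sqrt{r-1}}+\sqrt{\frac r{r-1}}\;N_{[q]}\Big),
\]
where $N_0,\dots,N_B$ are independent standard normals. For $r=2$, the mean of this limit tends to $\sqrt2\,\sigma z_{1-\alpha}$ as $B\to\infty$. This is also the limiting margin of the algorithm in \cite{LS}, which resamples both a training and a test set. If $r\to\infty$ as well, the limit becomes $\sigma z_{1-\alpha}$, the margin one would use if $\sigma$ were known.
\end{remark}

\section{Examples}

We give two examples with independent observations. The first shows that a new resampling scheme is needed. The second shows that our restrictions on $\gamma$ and $N$ are nearly necessary for it.

\subsection{Tied models and the ordinary block bootstrap}\label{sec:fail}

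Let the $Y_i$ be independent and uniform on $[0,1]$. For $\theta\in\{2,\dots,N+1\}$, forecast the first binary digit of $Y_{i+1}$ by the $\theta$th binary digit of $Y_i$, under 0--1 loss. All the losses are independent fair coin flips. Choose $\theta$ to minimize the training error. Each single rule is a regular submodel, so Corollary \ref{cor:ar} gives limiting coverage $1-\alpha$ for every $N$.

The algorithm of \cite{LS} draws a training and a test resample, refits on the first, and uses the $1-\alpha$ quantile of test error minus training error. The circular block bootstrap is consistent for means of bounded i.i.d.\ vectors \cite{Lah}. For fixed $N$, the vector
\[
2\sqrt n\,\big(R-\hR,\ \hR-\hR^*_{\rm train},\ \hR^*_{\rm test}-\hR\big)
\]
therefore converges to independent standard normal vectors $(G,G',G'')$ in $\mathbb R^N$. On this scale, the true generalization error converges to $\max_\theta G_\theta$. A bootstrap replicate converges to $G'_I+G''_I$, where $I$ maximizes $G+G'$. Since $G'-G$ is independent of $G+G'$, this limit has the law of $2^{-1/2}\max_\theta G_\theta$ plus an independent $N(0,3/2)$ variable.

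Let $x_N=0.8\sqrt{2\log N}$. If the bootstrap quantile exceeds $x_N$, then so does a fraction $\alpha$ of the replicates. By Markov's inequality, the limiting coverage is at most
\[
P\Big(\max_\theta G_\theta\le x_N\Big)+\alpha^{-1}P\big(G'_I+G''_I>x_N\big).
\]
Both terms vanish as $N\to\infty$, because $\max_\theta G_\theta/\sqrt{2\log N}\to1$ in probability. This does not contradict the theorem of \cite{LS}, since the estimator is not differentiable.

\subsection{A model which can memorize}

Let $d=1$, and let the $Y_i$ be independent and uniform on $\{1,\dots,n\}$. Let $\Theta$ consist of the subsets of $\{1,\dots,w\}$, where $w\le n$ and $w\to\infty$, and put $L(y,\theta)=1\{y\in\theta\}$. The minimum training error is zero on every subsample. The set of unobserved points has training error zero and risk $(1+o_P(1))\,w/(en)$.

Since $\log N\le w\log2$, a correction of order $(\log N)/n$ cannot be omitted from \eqref{eq:erm}. The threshold $\log N\approx\sqrt n$ is thus correct up to logarithms. Taking $w=n$ and the uniform prior shows in the same way that \eqref{eq:valid} fails when $\gamma$ is a large enough constant multiple of $n$.

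\section{Discussion}

We have shown that resampling can calibrate a generalization bound for any forecasting model with bounded loss, under a weaker mixing assumption than was used for smooth models in \cite{LS}. The procedure never estimates the distribution of the generalization error. It only needs a quantity which controls that error to be nearly exchangeable with quantities we can compute.

The sharpness in Theorem \ref{thm:main} concerns simultaneous coverage. For a single fitted model we have proved exact coverage in the setting of Corollary \ref{cor:ar}. For larger models the bound on a single fit can be conservative, by an amount which Appendix \ref{sec:size} limits for Gibbs posteriors. Our bounds are one-sided, and although they remain valid after selection among tied models, they do not say which of those models is better.

Several practical questions remain. We have not optimized the exponent $1/4$ or the constants, and have not studied small samples numerically. Underestimating the resampled free energies or minima preserves validity, but overestimating them may not, which matters when the optimization is hard. It would also be useful to allow unbounded losses and data-driven block lengths.

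\appendix
\section{The Size of the Bound}\label{sec:size}

Let $\hat\rho$ and $\hat\rho_b$ be the Gibbs posteriors of $\hR$ and $\hR_b$, with the same $\pi$ and $\gamma$. Let $\eta_b=R(\hat\rho_b)-\hR_b(\hat\rho_b)$. This is the true, unobserved generalization error of the learner on a subsample of about $n/r^2$ chunks.

\begin{proposition}
Assume C1--C4. For every $x>0$, with probability at least $1-C/x-C\eps^2$,
\[
U(\hat\rho)-\hR(\hat\rho)\ \le\ \frac{r-1+\eps}{r-1-\eps}\cdot\frac{\eta_{[q]}}{r+\eps}+x\nu .
\]
\end{proposition}

\begin{proof}
As before, we may take $\eps$ small and condition on balanced subsamples. Let $d\mu=e^{-\gamma R}d\pi$ and $c=1/(r+\eps)$. The function $z\mapsto\Phi(zW_b)$ is convex, with derivative $\eta_b$ at $z=1$. Hence
\[
F(\hR)-F(\hR_b)=\Phi(W_b)-\Phi(W)\le(1-c)\eta_b+D_b,\qquad D_b=\big(\Phi(cW_b)-\Phi(W)\big)_+ .
\]
Let $\tilde\Phi$ be defined as $\Phi$ is, with $c\gamma$ in place of $\gamma$, so that $\Phi(cy)=c\,\tilde\Phi(y)$. With $W_0=(r+\eps)W$, we have $D_b=c\,(\tilde\Phi(W_b)-\tilde\Phi(W_0))_+$. The function
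\[
\psi(m)=\log\big(1+e^{(m_b-m_0)/\kappa}\big)
\]
is admissible with sign $-1$, and satisfies $(m_b-m_0)_+\le\kappa\psi(m)\le\kappa+|m_b-m_0|$. Proposition \ref{prop:comp}, applied to $\tilde\Phi$, gives $\E D_b\le C\nu$. Taking the $q$th largest over $b$,
\[
(r-1-\eps)\big(U(\hat\rho)-\hR(\hat\rho)\big)\le(1-c)\eta_{[q]}+\delta+\sum_{b=1}^BD_b .
\]
The last two terms have total mean at most $C\nu$, and Markov's inequality completes the proof.
\end{proof}

The coefficient of $\eta_{[q]}$ tends to $1/r$ as $\eps\to0$. Suppose, for instance, that the generalization error on $m$ chunks is much larger than $\nu$ and scales as $m^{-a}$. Then the margin exceeds the true generalization error by a factor of at most $r^{2a-1}+o_P(1)$. For the choice $r=2$ in \eqref{eq:head}, this factor is $1$ at the slow rate $a=1/2$ and $2$ at the fast rate $a=1$.

\end{document}
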